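# The worst-case rate of Bregman Itoh–Abe methods with variable time steps for high-dimensional smooth convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman Itoh–Abe methods decrease the objective function for all positive time steps, and their convergence theory lets the step of each coordinate vary freely in an interval $[\tau_{\min},\tau_{\max}]$. We determine the cost of this freedom for convex objectives with Lipschitz gradient and a bounded initial sublevel set. For separable, strongly convex Bregman functions, the error after $k$ sweeps in dimension $n$ is
$$O\big((k\log^2k)^{-1/3}+k^{-1}\log^4(2n)\big).$$
The first term is sharp, including its logarithm, whenever $\tau_{\min}<\tau_{\max}$, $k$ is large and $n\ge k^2$. It is attained by the sparse Bregman function $\frac12\|x\|^2+\gamma\|x\|_1$, started at zero, on an unconstrained problem that depends on $k$ and has a 4-sparse minimiser. In contrast, fixed time steps give $O(k^{-1}\log^2(2n))$, as does the unconstrained Euclidean method with variable steps.

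**Keywords.** Bregman iteration, inverse scale space, discrete gradient methods, coordinate descent, lower bounds

**AMS subject classifications.** 65K10, 90C25, 90C60, 26D15

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal C}V(x),$$
where $V:\mathbb R^n\to\mathbb R$ is smooth and convex and $\mathcal C$ is a box. Prior information on the solution can be encoded in a convex function $J$ and used through the inverse scale space flow [3],
$$\dot p=-\nabla V(x),\qquad p\in\partial J(x).$$
A standard choice for promoting sparsity is
$$J_\gamma(x)=\tfrac12\|x\|^2+\gamma\|x\|_1. \tag{1.1}$$

Benning, Riis and Schönlieb [2] discretised this flow with the Itoh–Abe discrete gradient [11]. Their method sweeps through the coordinates, using a time step $\tau_{k,i}$ for coordinate $i$ in sweep $k$. They proved that accumulation points are stationary, asking of the steps only that $\tau_{k,i}\in[\tau_{\min},\tau_{\max}]$, and left convergence rates for future work.

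We show how far their theorem can be made quantitative for smooth convex objectives with a bounded initial sublevel set. If $\tau_{\min}<\tau_{\max}$, $k$ is large and $k^2\le n\le\exp(k^{1/7})$, then the worst-case error after $k$ sweeps has exact order
$$\frac{1}{k^{1/3}(\log k)^{2/3}}. \tag{1.2}$$
The constants depend on the step bounds, the smoothness constant and the size of the sublevel set.

The slowdown comes from combining a non-Euclidean $J$ with steps whose ratios between coordinates change over time. For the unconstrained method with $J_\gamma$, removing either feature restores the rate $1/k$, up to a logarithmic factor in the dimension. With both present, (1.2) occurs for every $\gamma>0$ and every ratio $\tau_{\max}/\tau_{\min}>1$.

### 1.1 Related literature

Ehrhardt et al. [8] proved the rate $O(1/k)$ for Euclidean discrete gradient methods on smooth convex functions, with steps in any bounded interval of positive numbers bounded away from zero. Beck and Tetruashvili [1] proved this rate for cyclic coordinate gradient descent. Cheung and Cole [5] used a dyadic decomposition of a sweep to obtain logarithmic dependence on the dimension. We use their idea in Lemma 4.1(ii).

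For linearised Bregman iterations [15] with a scalar time step, Lai and Yin [12] proved linear convergence for $J_\gamma$ and consistent linear systems. The analysis of Zhang et al. [16] gives $O(1/k)$ for general smooth convex objectives. It uses the Bregman distance to a minimiser as a Lyapunov function, through the three-point identity of Chen and Teboulle [4]. That argument no longer telescopes when the coordinates have independently varying steps. Dragomir et al. [6] proved a lower bound of order $1/k$ for Bregman first-order methods in the different setting of relative smoothness. We know of no earlier rate or lower bound for the method of [2] with a non-smooth $J$ and freely varying steps.

Our example correlates the time step with the sign of an oscillating partial derivative. Reddi et al. [13] used this mechanism against Adam in online and stochastic optimisation, where the oscillation is supplied from outside. Here a single smooth convex function must produce it along a descent trajectory, and the least possible cost of doing so determines (1.2). We build the function with the interpolation theorem of Taylor et al. [14].

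### 1.2 Structure and contributions

Section 2 recalls two facts from convex analysis and proves an inequality for sequences, which is the source of the logarithm in (1.2). Section 3 states the method and the assumptions. Section 4 proves the upper bound, Theorem 4.4. Section 5 constructs the matching example, Theorem 5.3. Section 6 concludes.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, and $a_+=\max\{a,0\}$. The relation $a\lesssim b$ means $a\le Cb$. In Section 2 the constant $C$ is absolute. Afterwards it may depend on the parameters $L,B,\tau_{\min},\tau_{\max}$ of Assumption 3.1, and in Section 5 also on $\gamma$. It never depends on $k$ or $n$. We set
$$\rho=\tau_{\max}/\tau_{\min},\qquad S=1+\lceil\log_2n\rceil .$$

## 2 Preliminaries for convex functions and sequences

### 2.1 Convex analysis

For $p\in\partial J(x)$, the Bregman distance is
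$$D_J^p(x,y)=J(y)-J(x)-\langle p,y-x\rangle .$$
A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Every convex $L$-smooth function $V$ on $\mathbb R^n$ satisfies
$$\|\nabla V(x)-\nabla V(y)\|^2\le L\langle\nabla V(x)-\nabla V(y),x-y\rangle. \tag{2.1}$$

**Proposition 2.1 (Interpolation [14, Corollary 1]).** *Suppose that every ordered pair from a finite family of triples $(x,G,F)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfies*
$$F'-F-\langle G,x'-x\rangle\ge\tfrac1L\|G'-G\|^2. \tag{2.2}$$
*Then there is a convex $(L/2)$-smooth function $W$ with $W(x)=F$ and $\nabla W(x)=G$ for every triple.*

### 2.2 Inequalities for sequences

For real sequences $a,b$ on $I=\{0,\dots,N\}$, put $a'_t=a_{t+1}-a_t$ and
$$E(a,b)=\sum_{t<r}w(r-t)(a_r-a_t)(b_r-b_t),\qquad w(s)=\frac{\log(1+s)}{s^3}.$$
Write $E(b)=E(b,b)$. We use two classical results. Hardy's inequality [10] states that
$$\sum_{t\ge1}(a_t-a_0)^2/t^2\le4\|a'\|^2 .$$
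The Hardy–Littlewood maximal inequality [9] states that the sequence $a^\#_t=\max_{r\ne t}|a_r-a_t|/|r-t|$ satisfies $\|a^\#\|\lesssim\|a'\|$.

The first lemma is a discrete, logarithmic relative of the fractional Hardy inequalities [7].

**Lemma 2.2 (Logarithmic Hardy inequality).** *Suppose $b$ vanishes on a nonempty set $Z\subset I$, and let $d(t)=\operatorname{dist}(t,Z)$. Then*
$$\sum_{t\notin Z}b_t^2\,\frac{\log^2(1+d(t))}{d(t)^2}\lesssim E(b).$$

*Proof.* Assign each $t\notin Z$ to a nearest point of $Z$. The points assigned to $z$ on one side form, together with $z$, an interval. Different such intervals share at most one point. It therefore suffices to treat $Z=\{0\}$.

Let $Q(s)=\sum_t(b_{t+s}-b_t)^2$. Fix $s\ge1$ and write each $t\ge s^2$ as $t=js+e$, with $j\ge s$ and $0\le e<s$. Then
$$\frac{b_t^2}{t^2}\le\frac{2(b_{js+e}-b_e)^2+2b_e^2}{j^2s^2}.$$
Apply Hardy's inequality in each residue class, and use $b_e^2\le sQ(1)$ and $\sum_{j\ge s}j^{-2}\le2/s$. This gives
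$$\sum_{t\ge s^2}\frac{b_t^2}{t^2}\le\frac{8Q(s)}{s^2}+\frac{4Q(1)}s .$$
Multiply by $\log(1+s)/s$ and sum over $s$. The right-hand side is $\lesssim E(b)$, since $Q(1)\le E(b)/\log2$. On the left, $\sum_{s\le\sqrt t}\log(1+s)/s\gtrsim\log^2(1+t)$. ∎

The Cauchy–Schwarz inequality bounds $E(a,b)$ by $E(a)^{1/2}E(b)^{1/2}$. The next lemma replaces $E(a)^{1/2}$ by the smaller quantity $\|a'\|$, provided that $a$ moves little where $b$ is large.

**Lemma 2.3 (Near orthogonality).** *For all $a$ and $b$,*
$$|E(a,b)|\lesssim\|a'\|E(b)^{1/2}+\sum_{t<N}|a'_t|\,|b_t| .$$

*Proof.* Define a linear map $K$ by $E(a,b)=\langle a',Kb\rangle$. We have
$$|E(a,b)|\le2\sum_s s\,w(s)\,\|a'\|\|b\|,$$
so $\|Kb\|\lesssim\|b\|$. Also $E(b)\lesssim\|b\|^2$.

Let $Z\subset\{0,\dots,N-1\}$ be nonempty. Suppose first that $b$ vanishes on $Z$ and that $a'$ is supported in $Z$. Then $a_r=a_t$ whenever $|r-t|<d(t)$, and so
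$$|E(a,b)|=\Big|\sum_{t\notin Z}b_t\sum_{r\ne t}w(|r-t|)(a_t-a_r)\Big|\le2\sum_{t\notin Z}|b_t|\,a_t^\#\sum_{s\ge d(t)}s\,w(s).$$
The innermost sum is $\lesssim\log(1+d(t))/d(t)$. Lemma 2.2 and the maximal inequality therefore give $|E(a,b)|\lesssim\|a'\|E(b)^{1/2}$. By duality, $\|\mathbf 1_ZKb\|\lesssim E(b)^{1/2}$.

For general $b$, apply this to $b-\mathbf 1_Zb$, and use the bounds of the first paragraph for $\mathbf 1_Zb$. We obtain an absolute constant $C_0$ such that, for every $b$ and $Z$,
$$\|\mathbf 1_ZKb\|\le C_0\big(E(b)^{1/2}+\|\mathbf 1_Zb\|\big).$$
Choose $Z=\{t:|(Kb)_t|>2C_0|b_t|\}$. The last term can then be absorbed, giving $\|\mathbf 1_ZKb\|\le2C_0E(b)^{1/2}$. Splitting $\langle a',Kb\rangle$ over $Z$ and its complement proves the lemma. ∎

## 3 The Bregman Itoh–Abe method

Let $\mathcal C=\prod_i\mathcal C_i$ be a product of closed, possibly unbounded, intervals. Let $J(x)=\sum_ij_i(x_i)$, and choose $x^0\in\mathcal C$ and $p^0\in\partial J(x^0)$. In sweep $t$, the method solves successively for $i=1,\dots,n$
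$$p_i^{t+1}+q_i^{t+1}=p_i^t-\tau_{t,i}\,\bar g_i^t,\qquad p_i^{t+1}\in\partial j_i(x_i^{t+1}), \tag{3.1}$$
where $q_i^{t+1}$ lies in the normal cone of $\mathcal C_i$ at $x_i^{t+1}$, and
$$\bar g_i^t=\frac{V(x^{t,i})-V(x^{t,i-1})}{x_i^{t+1}-x_i^t},\qquad x^{t,i}=(x_1^{t+1},\dots,x_i^{t+1},x_{i+1}^t,\dots,x_n^t).$$
If coordinate $i$ does not move, the quotient means $\partial_iV(x^{t,i-1})$.

This is the amended scheme of [2, Section 4.2], to which the main theorem of that paper applies. For $\mathcal C=\mathbb R^n$ it coincides with the original scheme.

**Assumption 3.1.**

a) Each $j_i:\mathbb R\to\mathbb R$ is 1-strongly convex.

b) $V$ is convex and $L$-smooth, and has a minimiser $x^*$ over $\mathcal C$.

c) $V(x^0)-V(x^*)\le B$. Moreover, $D_J^p(x,x^*)\le B$ whenever $x\in\mathcal C$, $V(x)\le V(x^0)$ and $p\in\partial J(x)$.

d) $0<\tau_{\min}\le\tau_{t,i}\le\tau_{\max}$ for all $t$ and $i$.

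The modulus 1 in a) is a normalisation, since $J$, $p$ and the steps can be rescaled together. A finite $B$ exists whenever the initial sublevel set is bounded. For the sparse Bregman function,
$$D^p_{J_\gamma}(x,x^*)\le\tfrac12\|x-x^*\|^2+2\gamma\|x^*\|_1. \tag{3.2}$$

The quotient $\bar g_i^t$ is continuous and nondecreasing in $x_i^{t+1}$, and $j_i$ is strongly convex. Hence (3.1) determines $x_i^{t+1}$ uniquely; compare [2, Section 4.1]. For $\mathcal C=\mathbb R^n$ it also determines $p_i^{t+1}$.

## 4 Convergence rates

Assumption 3.1 is in force throughout this section. We write
$$\delta_t=V(x^t)-V(x^*),\qquad\Delta^t=x^{t+1}-x^t,\qquad g^t=\nabla V(x^t),\qquad R=\sqrt{2B},$$
$$c_i^t=\bar g_i^t\,(x_i^{t+1}-x_i^*),\qquad D_i^t=D_{j_i}^{p_i^t}(x_i^t,x_i^*)\ge0 .$$

### 4.1 Preliminary results

**Lemma 4.1 (One sweep).** *For every $t$, the following hold.*

1. *$\|\Delta^t\|^2/\tau_{\max}\le\sum_i|\bar g_i^t\Delta_i^t|=\delta_t-\delta_{t+1}$. Consequently $\sum_iD_i^t\le B$ and $\|x^t-x^*\|\le R$.*
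2. *$\|\bar g^t-g^t\|\le LS\|\Delta^t\|$.*
3. *$\tau_{t,i}\,c_i^t\le D_i^t-D_i^{t+1}$ for each $i$.*
4. *$\delta_{t+1}\le\sum_ic_i^t+LSR\|\Delta^t\|$.*

We refer to these statements as (i)–(iv).

*Proof.* (i) Since $q_i^{t+1}\Delta_i^t\ge0$, strong convexity gives $-\tau_{t,i}\bar g_i^t\Delta_i^t\ge(\Delta_i^t)^2$. Also $\langle\bar g^t,\Delta^t\rangle=\delta_{t+1}-\delta_t$ by telescoping. The remaining claims follow from Assumption 3.1 a) and c).

(ii) For a block $I=\{a+1,\dots,b\}$ of coordinates, set
$$A(I)^2=\sum_{i\in I}|\bar g_i^t-\partial_iV(x^{t,a})|^2 .$$
We claim that $A(I)\le L(1+h)\|\Delta_I^t\|$ if $|I|\le2^h$. For $h=0$ this follows from the mean value theorem. For the induction step, split $I$ after an index $c$ into blocks $I_1,I_2$ of size at most $2^{h-1}$. Then
$$A(I)\le\big(A(I_1)^2+A(I_2)^2\big)^{1/2}+\|\nabla V(x^{t,c})-\nabla V(x^{t,a})\|\le L(h+1)\|\Delta_I^t\| .$$

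(iii) The three-point identity gives
$$D_i^t-D_i^{t+1}\ge(p_i^t-p_i^{t+1})(x_i^{t+1}-x_i^*).$$
Insert (3.1) and use $q_i^{t+1}(x_i^{t+1}-x_i^*)\ge0$.

(iv) We have $\sum_ic_i^t=\langle\bar g^t,x^t-x^*\rangle+\delta_{t+1}-\delta_t$. Now use (ii) and $\langle g^t,x^t-x^*\rangle\ge\delta_t$. ∎

We shall twice use a halving argument. Suppose that, for all $k$ and all $\varepsilon\in(0,B]$, the bound $\delta_k\le2\varepsilon$ implies $\delta_{k+N(\varepsilon)}\le\varepsilon$. Since $\delta_0\le B$, the error is then at most $\varepsilon$ after
$$\sum_{j\ge0:\ 2^j\varepsilon\le B}N(2^j\varepsilon) \tag{4.1}$$
sweeps.

For comparison, we first record two cases in which standard arguments apply. The first includes fixed coordinate-dependent steps. The second is essentially known [5, 8].

**Proposition 4.2 (Fixed step ratios or Euclidean distance).** *Suppose either that $\tau_{t,i}=\lambda_t\tau_{0,i}$ for some numbers $\lambda_t$, or that $J=J_0$ and $\mathcal C=\mathbb R^n$. Then $\delta_k\lesssim S^2/k$ for $k\ge1$.*

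*Proof.* In the first case $\lambda_t\in[1/\rho,\rho]$, and (iii) gives $\sum_{t=k}^{k+N-1}\lambda_t\sum_ic_i^t\le B/\tau_{\min}$. In the second case $\sum_ic_i^t\le R\|\Delta^t\|/\tau_{\min}$. In both cases, (i) and (iv) yield
$$N\delta_{k+N}\lesssim1+S\sqrt{N\delta_k}.$$
We may thus take $N(\varepsilon)\lesssim S^2/\varepsilon$ in (4.1). ∎

### 4.2 Oscillation of the gradient

By smoothness and (i), we have $\sum_{t\ge k}\|g^{t+T}-g^t\|^2\lesssim T^2\delta_k$. Convexity and coordinate-wise descent improve this by two logarithms.

**Proposition 4.3 (Slow variation).** *Let $T\ge S^2$ be an integer and put $\Theta=T/\log(1+T)$. Then, for all $k\ge0$ and $0\le\ell\le T$,*
$$\sum_{t\ge k}\|\bar g^{t+\ell}-\bar g^t\|^2\lesssim\Theta^2\delta_k .$$

*Proof.* Fix $e\in\{0,\dots,S-1\}$ and let $t_u=k+e+uS$ for $0\le u\le N$. For each coordinate $i$, consider the sequences $a_i=(x_i^{t_u})_u$ and $b_i=(g_i^{t_u})_u$. By (i),
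$$\sum_i\|a_i'\|^2\lesssim S\delta_k .$$
With sums over $t$ ranging over $t_u\le t<t_{u+1}$, statements (i) and (ii) give
$$\sum_i|a'_{i,u}||b_{i,u}|\le\sum_t\big(\delta_t-\delta_{t+1}+LS\|\Delta^t\|^2\big)+L\Big(\sum_t\|\Delta^t\|\Big)^2\lesssim S(\delta_{t_u}-\delta_{t_{u+1}}).$$
Put $X=\sum_iE(b_i)$. By (2.1) and Lemma 2.3,
$$X\le L\sum_iE(a_i,b_i)\lesssim\sqrt{S\delta_kX}+S\delta_k ,$$
and hence $X\lesssim S\delta_k$.

Define $Q(\ell)=\sum_{t\ge k}\|g^{t+\ell}-g^t\|^2$. Letting $N\to\infty$ and summing over $e$ gives
$$\sum_{s\ge1}\frac{\log(1+s)}s\,\frac{Q(Ss)}{(Ss)^2}\lesssim\delta_k. \tag{4.2}$$
The function $\sqrt Q$ is subadditive, and $Q(1)\lesssim\delta_k$. For $s\le T^{1/4}$ we have $Ss\le T^{3/4}$. Dividing $\ell$ by $Ss$ with remainder therefore gives
$$Q(\ell)\le2T^2\frac{Q(Ss)}{(Ss)^2}+2T^{3/2}Q(1).$$
Average this over $s\le T^{1/4}$ with weights $\log(1+s)/s$, whose sum is $\gtrsim\log^2(1+T)$. By (4.2), $Q(\ell)\lesssim\Theta^2\delta_k$.

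Finally, (i) and (ii) give $\sum_{t\ge k}\|\bar g^t-g^t\|^2\lesssim S^2\delta_k$, and $S\le\sqrt T\le\Theta$. ∎

### 4.3 Main convergence theorem

**Theorem 4.4 (Rate for arbitrary time steps).** *Under Assumption 3.1, every sequence generated by (3.1) satisfies*
$$V(x^k)-V(x^*)\lesssim\frac1{(k\log^2k)^{1/3}}+\frac{\log^4(2n)}k,\qquad k\ge2 .$$

*Proof.* Let $T\ge S^2$ be an integer. Summing (iii) over $T$ sweeps gives
$$\sum_{\ell=0}^{T-1}\tau_{t+\ell,i}\,c_i^{t+\ell}\le D_i^t .$$
We compare each term with $c_i^t$ and divide by the sum of the steps, obtaining
$$c_i^t\le\frac{D_i^t}{\tau_{\min}T}+\frac\rho T\sum_{\ell=0}^{T-1}|c_i^{t+\ell}-c_i^t|. \tag{4.3}$$
Next,
$$c_i^{t+\ell}-c_i^t=(\bar g_i^{t+\ell}-\bar g_i^t)(x_i^{t+\ell+1}-x_i^*)+\bar g_i^t\sum_{s=1}^{\ell}\Delta_i^{t+s}.$$
By (i), it follows that
$$\sum_i|c_i^{t+\ell}-c_i^t|\le R\|\bar g^{t+\ell}-\bar g^t\|+\sum_{s=1}^T\big(\delta_{t+s}-\delta_{t+s+1}+\|\bar g^{t+s}-\bar g^t\|\,\|\Delta^{t+s}\|\big).$$
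Insert this and (4.3) into (iv), and average over $k\le t<k+N$. Proposition 4.3, the Cauchy–Schwarz inequality and $1\le S\le\Theta$ give
$$\delta_{k+N}\le C_1\Big(\frac1T+\Theta\sqrt{\frac{\delta_k}N}+\frac{T\Theta\,\delta_k}N\Big),$$
where $C_1$ depends only on $L,B,\tau_{\min},\tau_{\max}$.

Suppose $\delta_k\le2\varepsilon$ with $\varepsilon\le B$, and choose $T=\max\{S^2,\lceil3C_1/\varepsilon\rceil\}$. Then $\delta_{k+N(\varepsilon)}\le\varepsilon$ for an integer
$$N(\varepsilon)\lesssim\frac{\Theta^2}\varepsilon+T\Theta\lesssim\frac1{\varepsilon^3\log^2(2+1/\varepsilon)}+\frac{S^4}\varepsilon .$$
The sum (4.1) satisfies the same bound. It is at most $k$ when $\varepsilon$ is a sufficiently large multiple of $(k\log^2k)^{-1/3}+S^4/k$. If this $\varepsilon$ exceeds $B$, the claim follows from $\delta_k\le B$. ∎

## 5 A worst-case example for the sparse method

In this section $\mathcal C=\mathbb R^n$, $J=J_\gamma$ with $\gamma>0$, and $\rho>1$. Decreasing $L$ only strengthens a lower bound, so we assume $L\tau_{\min}\le4$.

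The variable is $x=(z,y)$, and $z$ is updated before $y$ in each sweep. Four coordinates of $y$ stay at zero although the sum of their partial derivatives is always negative. This is possible because each derivative oscillates, and the step is longer while it is positive. The other coordinates of $y$ move on logarithmically many time scales, which makes the oscillation compatible with (2.2) up to a small defect. A separable quadratic in $z$ absorbs that defect.

For an integer $m\ge1$, to be chosen later, put
$$T=2^m,\qquad u=\frac\gamma{4\tau_{\max}T^2},\qquad v=um .$$
We number the sweeps from $-T$, so the method starts at time $-T$.

### 5.1 A prescribed trajectory

Fix a multiple $M$ of 4 with $M\ge48$ and $(\rho-1)M\ge3000$. Let $A=(1+2/L)\rho^2M^2(M+4)$. Write $|a|_N=\operatorname{dist}(a,N\mathbb Z)$, and for $N\in\{4,M\}$ define
$$\Lambda_N(a)=(1-|a|_N)_+,\qquad\eta_N(a)=\Lambda_N(a)-\rho\Lambda_N(a-2),\qquad\xi(a)=(|a|_M-M/8)_+ .$$
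The two terms of $\eta_N$ are never nonzero together, and $\sum_{l=0}^{N-1}\Lambda_N(a-l)=1$.

Each coordinate $i$ of $y$ has a scale $H$, a period $N$, a shift $l\in\{0,\dots,N-1\}$ and an amplitude $\Gamma$. For $t\ge0$, put $a=t/H-l$ and define $y_i^t$ by the following table.

| Coordinates | $H$ | $N$ | $\Gamma$ | $y_i^t$ |
|---|---|---|---|---|
| moving: one for each $1\le\nu\le m$ and $0\le l<M$ | $2^\nu$ | $M$ | $uH/\sqrt m$ | $Au\sqrt m\,H\,\xi(a)$ |
| trapped: one for each $0\le l<4$ | $T$ | $4$ | $uT$ | $0$ |

Still for $t\ge0$, set
$$h_i^t=\Gamma\eta_N(a),\qquad d_i^t=\tau_{\max}\Gamma\sum_{s=1}^{2H}\Lambda_N(a-s/H),\qquad p_i^t=\gamma+y_i^t-d_i^t .$$
Take $\tau_{t,i}=\tau_{\max}$ if $h_i^t>0$, and $\tau_{t,i}=\tau_{\min}$ otherwise.

For $-T\le t<0$, set
$$y_i^t=0,\qquad p_i^t=(1+t/T)(\gamma-d_i^0),\qquad\tau_{t,i}=\tau_{\min}.$$
Thus $y^{-T}=p^{-T}=0$. For all $t\ge-T$, the prescribed gradient is
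$$g_i^t=(p_i^t-p_i^{t+1})/\tau_{t,i}. \tag{5.1}$$
It is constant for $t\le-2$.

**Lemma 5.1 (Properties of the trajectory).** *For all $t\ge-T$, we have $p^t\in\partial J_\gamma(y^t)$, $\|y^t\|+\|g^t\|\lesssim vT$, and*
$$\sum_{i\ \mathrm{trapped}}g_i^t\le-\frac{c_1}T,\qquad c_1=\min\Big\{\frac{(\rho-1)\gamma}{4\tau_{\max}},\frac{2\gamma}{\tau_{\min}}\Big\}. \tag{5.2}$$
*For $t\ge0$, we also have $\|y^{t+1}-y^t\|+\|g^t-h^t\|\lesssim v$, and $h_i^t\neq0$ implies $y_i^t=y_i^{t+1}=0$.*

*Proof.* Let $t\ge0$. We have $0\le d_i^t\le2\tau_{\max}uT^2=\gamma/2$. If $h_i^t$ or $d_i^t$ is nonzero, then $|a|_N<3$. Since $M/8\ge6$, this forces $y_i^t=y_i^{t+1}=0$. The subgradient inclusion follows, also for $t<0$.

The choice of steps gives
$$d_i^{t+1}-d_i^t=\tau_{\max}\Gamma\big(\Lambda_N(a)-\Lambda_N(a-2)\big)=\tau_{t,i}h_i^t .$$
Hence $g_i^t=h_i^t-(y_i^{t+1}-y_i^t)/\tau_{t,i}$. Each of the $Mm$ moving coordinates changes by at most $Au\sqrt m$ per sweep, so $\|y^{t+1}-y^t\|\lesssim v$. The table gives $\|y^t\|+\|h^t\|\lesssim vT$. The sum in (5.2) equals $(1-\rho)uT$.

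For $t\le-2$ we have $g_i^t=-(\gamma-d_i^0)/(\tau_{\min}T)$, while $g^{-1}=g^{-2}-y^0/\tau_{\min}$. Since $\gamma/2\le\gamma-d_i^0\le\gamma$ and $\sqrt m/T\lesssim vT$, the remaining claims follow. ∎

For $t\ge-2$, let $Y_t$ be the coordinate box with opposite corners $y^t$ and $y^{t+1}$. Define numbers $f_t$ and affine functions $\ell_t$ by
$$f_{-2}=0,\qquad\ell_t(y)=f_t+\langle g^t,y-y^t\rangle,\qquad f_{t+1}=\ell_t(y^{t+1}).$$
For $t\ge0$, the vector $h^t$ is orthogonal to $Y_t$. Lemma 5.1 therefore gives
$$f_{-1}=0,\qquad|f_0|\lesssim v^2T^2,\qquad|f_{t+1}-f_t|\lesssim v^2\quad(t\ge0). \tag{5.3}$$

**Lemma 5.2 (Approximate interpolation).** *There is $C_2\lesssim1$ such that, for distinct $t,r\ge-2$ and $y\in Y_r$,*
$$\ell_r(y)-\ell_t(y)\ge\tfrac1L\|g^r-g^t\|^2-C_2v^2\big(|r-t|+T^2\,\mathbf 1_{\{\min(t,r)<0\}}\big).$$

*Proof.* If $\min(t,r)<0$, the claim follows from (5.3), because all points and gradients involved have norm $\lesssim vT$.

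Let $t,r\ge0$ and put $s=|r-t|_{MT}$. The sequence $h^t$ has period $MT$, and $\eta_N$ is $\rho$-Lipschitz. Thus
$$\|h^r-h^t\|^2\le\rho^2(M+4)u^2s^2. \tag{5.4}$$
Shifting the summation index in the second term of $\eta_M$, we find that $-\langle h^t,y^r\rangle=Au^2\sum_{\nu=1}^m4^\nu\psi_\nu$, where
$$\psi_\nu=\sum_{l=0}^{M-1}\Lambda_M(2^{-\nu}t-l)\big[\rho\,\xi(2^{-\nu}r-l+2)-\xi(2^{-\nu}r-l)\big].$$
This is a convex combination of the brackets. In each contributing term, $|2^{-\nu}r-l|_M$ differs from $|2^{-\nu}s|_M$ by at most 1. Since $\xi$ is nonnegative and 1-Lipschitz, and $M/8-3\ge M/16$, we obtain:

- $\psi_\nu\ge-2$ always;
- $\psi_\nu\ge0$ if $2^{-\nu}s\le M/16$;
- $\psi_\nu\ge(\rho-1)M/16-2$ if $M/4\le2^{-\nu}s\le M/2$.

The terms $-2$ arise only for $2^\nu<16s/M$. Their total contribution to $\sum_\nu4^\nu\psi_\nu$ is at least $-683s^2/M^2$.

If $s\ge M/2$, then, as $s\le MT/2$, some $\nu\in\{1,\dots,m\}$ satisfies the third condition. It has $4^\nu\ge4s^2/M^2$, and so adds at least $750s^2/M^2$. If $s<M/2$, then $684s^2/M^2\le171$. In either case,
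$$\sum_\nu4^\nu\psi_\nu\ge s^2/M^2-171 .$$
By (5.4) and the choice of $A$,
$$-\langle h^t,y^r\rangle\ge(1+2/L)\|h^r-h^t\|^2-171Au^2. \tag{5.5}$$

Now let $y\in Y_r$. Lemma 5.1 and (5.3) give
$$\ell_r(y)-\ell_t(y)\ge-\langle h^t,y\rangle-O(v^2|r-t|).$$
Since $h^r$ is orthogonal to $Y_r$,
$$-\langle h^t,y\rangle=-\langle h^t,y^r\rangle+\langle h^r-h^t,y-y^r\rangle\ge-\langle h^t,y^r\rangle-\|h^r-h^t\|^2-O(v^2).$$
Combine these with (5.5) and $\|g^r-g^t\|^2\le2\|h^r-h^t\|^2+O(v^2)$. ∎

### 5.2 The lower bound

**Theorem 5.3 (Sharpness).** *Fix $L,B,\gamma>0$ and $0<\tau_{\min}<\tau_{\max}$. There are $c>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $n\ge k^2$. There exist $V:\mathbb R^n\to\mathbb R$ and steps $\tau_{t,i}\in\{\tau_{\min},\tau_{\max}\}$ satisfying Assumption 3.1, with $J=J_\gamma$, $\mathcal C=\mathbb R^n$, $x^0=p^0=0$ and a minimiser $x^*$ having four nonzero entries, for which (3.1) gives*
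$$V(x^k)-V(x^*)\ge\frac c{(k\log^2k)^{1/3}} .$$

*Proof.* We use two further constants, an integer $P\ge2$ and a number $K\ge1$. Implied constants do not depend on them. Choose $m$ so that
$$K(k\log^2k)^{1/3}\le T<2K(k\log^2k)^{1/3}.$$
For large $k$ we have $T^2\le k$ and $m\le\log k$, and hence
$$kv^2\lesssim km^2/T^4\le K^{-3}/T. \tag{5.6}$$
We prescribe the sweeps $-T,\dots,k-1$. These include the first $k$ sweeps of the method.

*Step 1: the quadratic block.* Consider the method for $U(z)=\frac L8\|z-\alpha\|^2$, with all steps equal to $\tau_{\min}$, started with zero primal and dual variables at time $-T$. Suppose that
$$\alpha_i=\frac{4\gamma}{L\tau_{\min}(T+r)}\qquad\text{for an integer }r\ge-1. \tag{5.7}$$
While $z_i=0$, its dual variable grows by $L\tau_{\min}\alpha_i/4$ per sweep. It reaches $\gamma$ at the start of sweep $r$. From then on, each sweep multiplies $\alpha_i-z_i$ by
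$$\omega=\frac{8-L\tau_{\min}}{8+L\tau_{\min}}\in(0,1).$$
Thus $z_i$ is nondecreasing and stays in $[0,\alpha_i]$. It moves by at least $\kappa\alpha_i$ in each of the sweeps $r,\dots,r+P-1$, where $\kappa=(1-\omega)\omega^{P-1}$.

Let $\beta=32C_2v^2/L$. Put $\beta_{-1}=\beta T^2$ and $\beta_r=\beta$ for $r>0$. For each $r\in\{-1,P-1,2P-1,\dots\}$ with $r<k$, include $\lceil\beta_r/(\kappa\alpha_i)^2\rceil$ coordinates with the value (5.7). Then
$$\|\alpha\|^2\lesssim\kappa^{-2}kv^2+\frac1{T^2}+\frac1{PT}. \tag{5.8}$$
The number of coordinates in $z$ and $y$ together is $\lesssim k+\kappa^{-2}k^3v^2\lesssim\kappa^{-2}k^{5/3}$. This is at most $n$ for large $k$. We pad all points and gradients with zeros to reach dimension $n$, and give the extra coordinates the step $\tau_{\min}$.

Let $\theta_t$ be the sum of the squares of all scalar moves of $z$ up to the end of sweep $t$. Then $\theta_{-2}=0$. The increment $\theta_t-\theta_{t-1}$ is at least $\beta T^2$ for $t=-1,0$, and at least $\beta$ for $0<t<k$. Lemma 5.2 now gives
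$$\ell_r(y)-\ell_t(y)\ge\tfrac1L\|g^r-g^t\|^2-\tfrac L{16}|\theta_r-\theta_t| \tag{5.9}$$
for all $-2\le t,r<k$ and $y\in Y_r$.

*Step 2: values and gradients along the path.* Let $z$ move as in Step 1 and $y$ as in Section 5.1. Call the origin, and the point reached after each scalar update, a *visited point*.

For real $\sigma\in[-2,k-1]$, define
$$(\ell_\sigma,g^\sigma,\theta_\sigma)=\int_0^1\big(\ell_{\lfloor\sigma+\zeta\rfloor},\,g^{\lfloor\sigma+\zeta\rfloor},\,\theta_{\lfloor\sigma+\zeta\rfloor}\big)\,d\zeta .$$
This is linear interpolation in the index. To a visited point $x=(z,y)$, assign the $\sigma$ for which $\theta_\sigma$ equals the sum of the squared moves of $z$ made so far. Set
$$F=U(z)+\ell_\sigma(y),\qquad G=(\nabla U(z),g^\sigma).$$

Before sweep $-1$, we have $x=0$ and $\sigma=-2$. During the $z$-updates of a sweep $t\ge-1$, we have $\sigma\in[t-1,t]$ and $y=y^t\in Y_{t-1}\cap Y_t$. During its $y$-updates, we have $\sigma=t$ and $y\in Y_t$. In every case, $y\in Y_{\lfloor\sigma+\zeta\rfloor}$ for all $\zeta\in[0,1)$.

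Take two visited points $x,x'$. Integrate (5.9) at $y'$ over $\zeta$, with $t=\lfloor\sigma+\zeta\rfloor$ and $r=\lfloor\sigma'+\zeta\rfloor$. The difference $\theta_r-\theta_t$ does not change sign, so Jensen's inequality gives
$$\ell_{\sigma'}(y')-\ell_\sigma(y')\ge\tfrac1L\|g^{\sigma'}-g^\sigma\|^2-\tfrac L{16}|\theta_{\sigma'}-\theta_\sigma| .$$
Every coordinate of $z$ is monotone, so $|\theta_{\sigma'}-\theta_\sigma|\le\|z'-z\|^2$. Consequently,
$$\begin{aligned}F'-F-\langle G,x'-x\rangle&=\tfrac L8\|z'-z\|^2+\ell_{\sigma'}(y')-\ell_\sigma(y')\\&\ge\tfrac L{16}\|z'-z\|^2+\tfrac1L\|g^{\sigma'}-g^\sigma\|^2=\tfrac1L\|G'-G\|^2 .\end{aligned}$$
Thus (2.2) holds between visited points.

*Step 3: the minimiser.* Fix $b>0$ with $\frac{25}2b^2+8\gamma b\le B$. Let $x^*$ equal $b$ on the four trapped coordinates and zero elsewhere. Put $\varepsilon=bc_1/(3T)$. By (5.2), $\langle G,x^*\rangle\le-3\varepsilon$ at every visited point.

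By Lemma 5.1, (5.3), (5.6) and (5.8), every visited point satisfies
$$|F|+|\langle G,x\rangle|+\tfrac1L\|G\|^2+\|x\|^2\lesssim\|\alpha\|^2+kv^2\lesssim\frac1T\Big(\frac1P+\frac1{\kappa^2K^3}+\frac1T\Big).$$
Choose first $P$, then $K$, then $k_0$ so large that the left-hand side is at most $\varepsilon/2$. It follows that
$$F+\varepsilon\ge\tfrac1L\|G\|^2,\qquad-\varepsilon-F-\langle G,x^*-x\rangle\ge\tfrac1L\|G\|^2 .$$
These are the two conditions (2.2) that involve the additional triple $(x^*,0,-\varepsilon)$. Proposition 2.1 gives a convex $(L/2)$-smooth function $W$ interpolating all the triples. Its minimum is $W(x^*)=-\varepsilon$.

*Step 4: the objective function.* Let $\mathcal B$ be the closed ball of radius $2b$ about the origin, and define
$$V(x)=W(x)+\tfrac L4\operatorname{dist}(x,\mathcal B)^2 .$$
This function is convex and $L$-smooth. For large $k$, the ball contains $x^*$ and all visited points. So $V$ interpolates the same triples and is minimised at $x^*$.

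For large $k$ we have $V(0)-V(x^*)\le3\varepsilon/2\le B$. If $V(x)\le V(0)$, then $\operatorname{dist}(x,\mathcal B)^2\le6\varepsilon/L\le b^2$, and so $\|x-x^*\|\le5b$. By (3.2) and the choice of $b$, Assumption 3.1 c) holds.

It remains to check that the method for $V$ follows the prescribed path. Before sweep $-1$ nothing moves, and the gradient is the prescribed $(\nabla U(0),g^{-2})$. During the $z$-updates of a sweep $t\ge-1$, we have $\ell_\sigma(y^t)=f_t$. The difference quotients and partial derivatives of $V$ used in these updates are therefore those of $U$. During the $y$-updates they equal $g_i^t$, so (5.1) and Lemma 5.1 give (3.1).

By uniqueness of the updates, the prescribed path is the trajectory of the method. At each of its points,
$$V(x)-V(x^*)=F+\varepsilon\ge\frac\varepsilon2\ge\frac{bc_1}{12K}\,(k\log^2k)^{-1/3}.$$
∎

For $n\le\exp(k^{1/7})$, the second term in Theorem 4.4 is $O(k^{-3/7})$, which is dominated by the first. The two theorems therefore match.

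**Corollary 5.4 (Exact worst-case rate).** *Fix $L,B>0$ and $0<\tau_{\min}<\tau_{\max}$. For large $k$ and $k^2\le n\le\exp(k^{1/7})$, the supremum of $V(x^k)-V(x^*)$ over all runs of (3.1) satisfying Assumption 3.1 lies between two positive constant multiples of $(k\log^2k)^{-1/3}$. The same holds for the supremum restricted to $\mathcal C=\mathbb R^n$, $x^0=p^0=0$ and $J=J_\gamma$, for any fixed $\gamma>0$.*

## 6 Conclusion

Under the time step condition of [2], the Bregman Itoh–Abe method has worst-case error of order $(k\log^2k)^{-1/3}$ on smooth convex problems, in the setting and range of dimensions of Corollary 5.4. Already the sparse Bregman function, with its usual initialisation, attains this order. A rate of $1/k$ therefore needs a further hypothesis, and Proposition 4.2 shows that keeping the ratios between the coordinate steps fixed is sufficient.

The example uses an unfavourable step schedule and a non-quadratic objective, both depending on $k$. We have not determined the worst case in fixed dimension, for quadratic objectives, or for particular adaptive step rules.
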